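# Lipschitz Estimation of Model-Based Sparsity via Contractive Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for structured-sparse estimation depend on the gradient of the cost only through its restrictions to the permitted supports. We ask whether an estimate can also be a Lipschitz function of the cost in this restricted norm. The answer is governed by the fractional number $s$ of permitted supports needed to cover all coordinates. For every combinatorial sparsity model and every condition number, we construct an accurate estimator whose sensitivity to linear perturbations is $O(\sqrt{\log s})$. On some models no estimator does better, in contrast with plain sparsity. We also modify projected gradient descent so that it is a contraction whenever the restricted condition number is at most $1+c/\sqrt{\log s}$. This order is sharp: above $1+C/\sqrt{\log s}$, no first-order stationarity condition that accepts noiseless solutions has exactly one solution for every model and cost. We apply the results to Generalized Linear Models.

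## I. Introduction

When parameters outnumber observations, prior knowledge of the possible supports can make estimation feasible. Combinatorial sparsity models encode this knowledge as a family of permitted index sets [1], [2]. Bahmani, Boufounos, and Raj [3] analyzed projected gradient descent over any such model, for costs with a Stable Model-Restricted Hessian (SMRH). If the restricted condition number is below 3, the iterates approach a ball around any feasible reference point. The radius is proportional to the gradient at that point, *restricted to supports from the model*. This restriction is what keeps the statistical error from growing with the ambient dimension.

The guarantee says nothing about behavior inside the ball. There may be several fixed points, and an arbitrarily small change of the data can move the output by as much as its error. It is natural to ask whether the ball can be replaced by a single point that moves in a Lipschitz manner with the cost, in the same restricted norm.

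Earlier stability results address other questions. The restricted Lipschitz property of [4] compares two points, one of which lies in the model. For plain sparsity, [5] proves stability of the support found by hard thresholding under a gap condition on the iterates. In [6], continuous thresholding rules are shown to fail a criterion for optimality in function value. The Lipschitz decoders of [7] rely on extension theorems for the Euclidean norm. Converting a Euclidean bound to the restricted norm costs a factor $\sqrt s$, where $s$ is the covering number defined in Section II. When a model of order $k$ treats its $p$ coordinates symmetrically, $s=p/k$. We know of no earlier bound for general models that avoids this polynomial loss.

In this paper we show that the correct factor is $\sqrt{\log s}$, and that its reciprocal is the conditioning threshold for a unique fixed point. Section II describes the algorithm. Section III states the guarantees and the matching lower bounds. Section IV treats Generalized Linear Models (GLMs), and Section V concludes.

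Several of our tools have precedents. The restricted norm, its dual, and their connection with fractional covers appear in [8]. Our smoothing of this norm is analogous to the classical replacement of $\ell_\infty^s$ by $\ell_{\log s}^s$. The relations among smoothness, Markov type, and Lipschitz extension are due to [9], [10]. Our lower bound combines Markov type with a two-layer configuration in the style of [11], built on the graph covers used in [12], [13].

*Notation.* We write $[p]=\{1,\dots,p\}$ and use $\|\cdot\|$ for the Euclidean norm. The vector $x_{\mathcal S}$ agrees with $x$ on $\mathcal S$ and vanishes elsewhere, and $1_{\mathcal S}$ is the indicator of $\mathcal S$. For a family of sets $\mathcal C$, the family $\mathcal C^j$ consists of the unions of $j$ members. Symmetric difference is denoted by $\triangle$. The projection $\Pi_r$ onto the centered ball of radius $r<\infty$ is nonexpansive and preserves supports.

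## II. Problem Statement and Algorithm

Let $\mathcal C_k$ be a family of subsets of $[p]$, called generators, each of size at most $k$. We assume that they cover $[p]$. As in [3], the model $\mathcal M(\mathcal C_k)$ consists of all subsets of generators. Let $\Sigma$ be the set of vectors with support in the model, and let $\Sigma_r=\{\theta\in\Sigma:\|\theta\|\le r\}$.

**Definition 1.** The *restricted norm* is $\|x\|_{\mathcal C}=\max_{\mathcal S\in\mathcal C_k}\|x_{\mathcal S}\|$, and $\|\cdot\|_*$ is its dual. The *covering number* of $\mathcal U\subseteq[p]$ is
$$s(\mathcal U)=\max_{x\ne0}\|x_{\mathcal U}\|^2/\|x\|_{\mathcal C}^2 .$$
We set
$$s=s([p]),\qquad \ell=\ln(1+s),\qquad \mathcal F_\kappa=\{\mathcal U:s(\mathcal U)\le\kappa\}.$$

By linear programming duality, $s(\mathcal U)$ is the least weight of a fractional cover of $\mathcal U$ by generators. It is monotone and subadditive, and $1\le s\le p$. Hence $\mathcal F_j$ is a sparsity model containing $\mathcal M(\mathcal C_k^j)$. The definitions also give
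$$\|x\|\le\|x\|_*\le\sqrt{s(\operatorname{supp}x)}\,\|x\|. \tag{1}$$
The gradient term in the error bound of [3] lies between $\|\nabla f(\bar\theta)\|_{\mathcal C}$ and $\sqrt2\|\nabla f(\bar\theta)\|_{\mathcal C}$.

**Definition 2.** The *sensitivity* of a map $\Psi:\mathbb R^p\to\mathbb R^p$ is
$$\sup_{x\ne x'}\|\Psi(x)-\Psi(x')\|/\|x-x'\|_{\mathcal C}.$$

The model projection has infinite sensitivity even for $\mathcal C_1=\{\{1\},\{2\}\}$, as the inputs $(1,1\pm\epsilon)$ show. We replace its choice of one support by a regularized choice of a mixture of supports. Let $\mathcal P$ be the convex hull of $\{1_{\mathcal S}:\mathcal S\in\mathcal M(\mathcal C_k)\}$, so that
$$\|x\|_{\mathcal C}^2=\max_{q\in\mathcal P}\sum_iq_ix_i^2. \tag{2}$$
Define $\chi:[0,1]\to\mathbb R$ by
$$\chi(0)=0,\qquad \chi'(t)=3-t-\frac{\ln(1+st)}{\ell},$$
and set
$$q(x)\in\arg\max_{q\in\mathcal P}\sum_ix_i^2\chi(q_i),\qquad \Phi(x)_i=(2q_i(x)-1)_+\,x_i. \tag{3}$$
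Strict concavity of $\chi$ determines $q_i(x)$ whenever $x_i\ne0$, so $\Phi$ is well defined.

> **Algorithm 1: Contractive Gradient Descent**
>
> **Input:** the generators $\mathcal C_k$, a radius $r$, and a step size $\eta$.
>
> Start from $\theta^{(0)}=0$ and repeat
> $$\theta^{(i+1)}=\Pi_r\Phi\big(\theta^{(i)}-\eta\nabla f(\theta^{(i)})\big).$$

*Remark 1.* By Lemma 2 in the Appendix, the iterates have supports in $\mathcal F_2$. Testing Definition 1 on indicator vectors shows that such a support has at most $2k$ elements, and that each of its subsets is at least half covered by some generator. Greedy covering therefore places it in a union of $\lfloor\log_2k\rfloor+2$ generators.

*Remark 2.* The map $\Phi$ needs only the projection oracle assumed in [3]. A Frank–Wolfe step for (3) amounts to projecting $(x_i\sqrt{\chi'(q_i)})_i$ onto $\Sigma$. Since $|\chi''|\le1+s/\ell$, the optimality gap after $m$ steps is at most $2(1+s/\ell)\|x\|^2/(m+2)$ [14, Theorem 1]. By Lemma 1, the squared error in $\Phi(x)$ is at most eight times this gap. Any upper bound on $s$, such as $p$, may replace $s$ in the algorithm and its guarantees.

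## III. Theoretical Analysis

### A. Stable Model-Restricted Hessian

**Definition 3** (after [3]). A twice continuously differentiable $f$ has an $(\alpha,\beta,r)$-SMRH on a model $\mathcal N$, where $\alpha\ge\beta>0$, if
$$\beta\|\Delta\|^2\le\langle\Delta,\nabla^2f(\theta)\Delta\rangle\le\alpha\|\Delta\|^2$$
whenever $\operatorname{supp}\Delta\cup\operatorname{supp}\theta\in\mathcal N$ and $\|\theta\|\le r$. The constants need not be the best possible. We write $\delta=(\alpha-\beta)/(\alpha+\beta)$.

The analysis in [3] uses $\mathcal M(\mathcal C_k^3)$, which accommodates two iterates and one further support. The corresponding model for Algorithm 1 is $\mathcal F_5$.

### B. Stability Guarantees

**Theorem 1.** *Let $f$ have an $(\alpha,\beta,r)$-SMRH on $\mathcal F_5$, and let $\eta=2/(\alpha+\beta)$. For every $\bar\theta\in\Sigma_r$, Algorithm 1 satisfies*
$$\|\theta^{(i+1)}-\bar\theta\|\le4\delta\|\theta^{(i)}-\bar\theta\|+4\eta\|\nabla f(\bar\theta)\|_{\mathcal C}. \tag{4}$$
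*If moreover $\delta\le1/(44\sqrt\ell)$, the iteration has a unique fixed point $\theta_f$, and*

1. $\|\theta^{(i)}-\theta_f\|\le2^{-i}r$;
2. $\|\theta_f-\bar\theta\|\le5\eta\|\nabla f(\bar\theta)\|_{\mathcal C}$ *for every $\bar\theta\in\Sigma_r$;*
3. *for every other cost $g$ with an $(\alpha,\beta,r)$-SMRH on $\mathcal F_5$,*
$$\|\theta_f-\theta_g\|\le44\eta\sqrt\ell\,\|\nabla f(\theta_g)-\nabla g(\theta_g)\|_{\mathcal C}.$$

Thus a bound of the type proved in [3] holds for $\delta<1/4$, while contraction requires better conditioning. If the data enter the cost linearly, as the responses of a GLM do, a different estimator is stable at every condition number.

**Theorem 2.** *Let $f$ have an $(\alpha,\beta,r)$-SMRH on $\mathcal M(\mathcal C_k^2)$, with $\alpha/\beta$ arbitrary, and put $f_v=f-\langle v,\cdot\rangle$. There is a strongly convex $F:\mathbb R^p\to\mathbb R$, equal to $f$ on $\Sigma_r$, such that the minimizers $x_v$ of $F-\langle v,\cdot\rangle$ satisfy*
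$$\|x_v-\bar\theta\|\le\frac5\beta\|\nabla f_v(\bar\theta)\|_{\mathcal C},\qquad \|x_v-x_{v'}\|\le\frac{11\sqrt\ell}\beta\|v-v'\|_{\mathcal C} \tag{5}$$
*for all $v,v'\in\mathbb R^p$ and $\bar\theta\in\Sigma_r$. The estimator $\hat\theta_v=\Pi_r\Phi(x_v)$ has support in $\mathcal F_2$ and satisfies (5) with both constants multiplied by 13.*

The logarithm appears only in the sensitivity, and not in the accuracy bound. The function $F$ is explicit, but we do not claim that it can be minimized efficiently.

### C. Lower Bounds

Take $f(\theta)=\frac12\|\theta\|^2$, so that $\nabla f_v(\bar\theta)=\bar\theta-v$. An estimator whose error is bounded by any multiple of the restricted gradient must return $v$ whenever $v\in\Sigma_r$. This requirement alone forces the logarithm.

**Theorem 3.** *For every integer $s\ge6$ there is a model with covering number $s=p/k$ and the following property. If $\Psi:\mathbb R^p\to\mathbb R^p$ fixes every point of $\Sigma_r$ for some $r>0$, then there are $y\ne y'$ with*
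$$\|\Psi(y)-\Psi(y')\|\ge\frac{\sqrt\ell}{18}\|y-y'\|_{\mathcal C}. \tag{6}$$

Neither sparsity nor computability is required of $\Psi$. Theorem 2 is therefore optimal in order, already at condition number 1.

The conditioning required in Theorem 1 is also necessary. For a set $\Gamma\subseteq\mathbb R^p\times\mathbb R^p$, call $\theta$ *$\Gamma$-stationary* for $f$ if $(\theta,\nabla f(\theta))\in\Gamma$. This covers the fixed points of $\theta\mapsto\mathrm P(\theta-\eta\nabla f(\theta))$ for every map $\mathrm P$ and every step size.

**Corollary 1.** *In the model of Theorem 3, let $\Gamma$ be any set containing $\Sigma_r\times\{0\}$. There is a quadratic cost $f$ that has either no $\Gamma$-stationary point or at least two, and that satisfies*
$$\big|\langle\Delta,(\nabla^2f-I)\Delta\rangle\big|\le\frac{54}{\sqrt\ell}\,s(\operatorname{supp}\Delta)\|\Delta\|^2\quad\text{for all }\Delta. \tag{7}$$
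*In particular, if $\delta=270/\sqrt\ell<1$, this cost has a $(1+\delta,1-\delta,r)$-SMRH on $\mathcal F_5$.*

*Proof.* We may assume that each cost $\frac12\|\theta-y\|^2$ has exactly one $\Gamma$-stationary point $\Psi(y)$, since otherwise we are done. Then $\Psi$ fixes $\Sigma_r$. Take $y,y'$ from Theorem 3, and put $u=\Psi(y')-\Psi(y)$ and $w=y'-y$. By duality there is a $z$ with $\langle z,u\rangle=1$ and $\|z\|_{\mathcal C}=1/\|u\|_*$. The symmetric matrix
$$B=wz^{\mathsf T}+zw^{\mathsf T}-\langle w,u\rangle zz^{\mathsf T}$$
satisfies $Bu=w$ and
$$|\langle\Delta,B\Delta\rangle|\le3\|\Delta\|_*^2\,\|w\|_{\mathcal C}/\|u\|_*.$$
Let $f$ be a quadratic with $\nabla f(\theta)=\theta-y-B(\theta-\Psi(y))$. Then (1) and (6) give (7). The gradients of $f$ at $\Psi(y)$ and $\Psi(y')$ are $\Psi(y)-y$ and $\Psi(y')-y'$, so both of these distinct points are $\Gamma$-stationary. ∎

*Remark 3.* Neither obstruction occurs for plain $k$-sparsity. Let $\rho(x)=\min_{\theta\in\Sigma}\|x-\theta\|_{\mathcal C}$, and soft-threshold $x$ at level $\rho(x)/\sqrt k$. This map fixes $\Sigma$ and leaves fewer than $2k$ nonzero entries. On the at most $4k$ coordinates used by two outputs, the change of input and the change of level each contribute at most $2\|x-x'\|_{\mathcal C}$. The sensitivity is thus at most 4, whatever $p/k$ is.

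*Remark 4.* The logarithmic number of generators in Remark 1 is unavoidable. Let the coordinates be the points of the $j$-dimensional projective space over a field with $m$ elements, and let the generators be the complements of hyperplanes. Then $k=m^j$. Averaging over the generators gives $\|x\|_{\mathcal C}^2\ge(1-1/m)\|x\|^2$, so $s\le2$.

Suppose that a continuous $\Psi$ fixes $\Sigma_1$ and has supports in $\mathcal M(\mathcal C_k^j)$. Any $j$ hyperplanes meet, so no value of $\Psi$ has full support. Some unit vector $x$ then satisfies $\Psi(x)=-\lambda x$ with $\lambda\ge0$. Otherwise $\Psi/\|\Psi\|$ would be homotopic to the identity of the sphere, and hence onto. The projection $\theta$ of this $x$ onto $\Sigma$ satisfies
$$\|\Psi(x)-\theta\|\ge\|\theta\|\ge\sqrt{m-1}\,\|x-\theta\|.$$
The sensitivity is therefore at least $\sqrt{k^{1/j}-1}$, although $\ell\le\ln3$.

## IV. Application in Generalized Linear Models

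For observations $(\xi_i,y_i)$, $i\in[n]$, and a log-partition function $\psi$, the empirical loss of a canonical GLM is $f_v$, where
$$f(\theta)=\frac1n\sum_{i=1}^n\psi(\langle\xi_i,\theta\rangle),\qquad v=\frac1n\sum_{i=1}^ny_i\xi_i .$$

### A. Verifying the Hessian Conditions

Theorem 2 applies at every finite radius if $\psi''$ is continuous and positive and the design is injective on each support in $\mathcal C_k^2$. Bounds on $\beta$ for the logistic model are discussed in [3]. For linear regression with standard Gaussian covariates, the usual model-based restricted isometry estimate [1] gives, with high probability, a constant $\delta$ on $\mathcal M(\mathcal C_k^2)$ from $n=O(\delta^{-2}(k+\ln|\mathcal C_k|))$ samples.

For quadratic costs this also verifies the hypothesis of Theorem 1. Indeed, $E=I-\eta\nabla^2f$ satisfies $|\langle u,Ew\rangle|\le\delta$ for unit vectors $u,w\in\Sigma$. The unit ball of $\|\cdot\|_*$ is the convex hull of these vectors. By (1), therefore,
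$$|\langle\Delta,E\Delta\rangle|\le\delta\|\Delta\|_*^2\le5\delta\|\Delta\|^2$$
for supports in $\mathcal F_5$. Theorem 2 thus keeps the model-based sample size, while the contraction guarantee uses an additional factor $\ell$.

### B. Sensitivity to One Observation

Replacing the response $y_i$ by $y_i'$ moves the estimator $\hat\theta_v$ of Theorem 2 by at most
$$\frac{143\sqrt\ell}{\beta n}\,|y_i-y_i'|\,\|\xi_i\|_{\mathcal C}.$$
For a standard Gaussian covariate, $\|\xi_i\|_{\mathcal C}\le\sqrt k+\sqrt{2(\ln|\mathcal C_k|+t)}$ with probability at least $1-e^{-t}$. At fixed $\beta$, a bounded change of one response therefore has influence of order $\sqrt{\ell(k+\ln|\mathcal C_k|)}/n$. No assumption on the signal is needed.

If both data sets meet the hypotheses of Theorem 1, its third conclusion also covers replacement of the covariate. The estimate then moves by at most $44\eta\sqrt\ell/n$ times the restricted norm of the difference between the two sample gradients.

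## V. Conclusion

In the worst case over models with covering number $s$, the optimal sensitivity to linear perturbations is of order $\sqrt{\log s}$. The conditioning that permits a unique first-order solution is $1+\Theta(1/\sqrt{\log s})$, whereas accuracy alone tolerates a fixed condition number.

The constants have not been optimized. The models in Theorem 3 have very large $k$, so the bounds are sharp in terms of $p/k$ and are not claimed to be sharp in terms of $p$. It remains open whether the guarantees of Theorem 2 can be attained efficiently at a fixed condition number, and whether they extend to nonlinear perturbations there.

## Appendix: Proofs

We use $1\le\chi'\le3$ and $\ell\ge\ln2$ throughout. Let $N(x)$ denote the maximum in (3). It is a convex function of $x$, and (2) gives
$$\|x\|_{\mathcal C}^2\le N(x)\le3\|x\|_{\mathcal C}^2. \tag{8}$$

**Lemma 1.** *Let $q=q(x)$ and $q'\in\mathcal P$. Put $d_i=q_i'-q_i$ and*
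$$w_i=1+\frac1{\ell(q_i+q_i'+1/s)}.$$
*Then*
$$\sum_ix_i^2\chi(q_i')\le N(x)-\frac12\sum_iw_ix_i^2d_i^2, \tag{9}$$
*and every $h\in\mathbb R^p$ satisfies*
$$\sum_ih_i^2/w_i\le\min\{\|h\|^2,\ 3\ell\|h\|_{\mathcal C}^2\}. \tag{10}$$

*Proof.* For $t$ between $q_i$ and $q_i'$ we have $-\chi''(t)=1+1/(\ell(t+1/s))\ge w_i$. Hence
$$\chi(q_i')\le\chi(q_i)+\chi'(q_i)d_i-\tfrac12w_id_i^2.$$
Optimality of $q$ gives
$$\sum_ix_i^2\chi'(q_i)d_i\le0, \tag{11}$$
and (9) follows. For (10), use $w_i\ge1$ for the first bound. For the second, use $1/w_i\le\ell(q_i+q_i'+1/s)$ together with (2) and $\|h\|^2\le s\|h\|_{\mathcal C}^2$. ∎

**Lemma 2.** *The support of $\Phi(x)$ lies in $\mathcal F_2$. For all $x,x'\in\mathbb R^p$ and $\theta\in\Sigma$,*
$$\|\Phi(x)-\theta\|\le4\|x-\theta\|_{\mathcal C}, \tag{12}$$
$$\|\Phi(x)-\Phi(x')\|\le\min\{13\|x-x'\|,\ 22\sqrt\ell\,\|x-x'\|_{\mathcal C}\}. \tag{13}$$
*In particular, $\Phi$ fixes $\Sigma$.*

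*Proof.* Write $q=q(x)$ and $g_i=(2q_i-1)_+$. Then $0\le g_i\le q_i$ and $(1-g_i)^2\le2(1-q_i)$. The set $\mathcal U=\{i:q_i>1/2\}$ contains the support of $\Phi(x)$, and
$$\|h_{\mathcal U}\|^2\le2\sum_iq_ih_i^2\le2\|h\|_{\mathcal C}^2$$
for all $h$. This proves the first claim.

Let $\mathcal S=\operatorname{supp}\theta$ and $\rho=\|x-\theta\|_{\mathcal C}$. By (2), $\sum_{i\notin\mathcal S}q_ix_i^2\le\rho^2$, so $\|\Phi(x)_{\mathcal S^c}\|\le\rho$. Taking $q'=1_{\mathcal S}$ in (11) gives $\sum_{i\in\mathcal S}x_i^2(1-q_i)\le3\rho^2$. Thus $\|(\Phi(x)-x)_{\mathcal S}\|\le\sqrt6\rho$, and
$$\|\Phi(x)-\theta\|^2\le\big((1+\sqrt6)^2+1\big)\rho^2\le16\rho^2.$$

For (13), take $q'=q(x')$ and $h=x-x'$, and put
$$A^2=\sum_iw_i(x_i^2+x_i'^2)d_i^2,\qquad H^2=\sum_ih_i^2/w_i.$$
Adding (9) to its counterpart with $x$ and $x'$ exchanged gives
$$\tfrac12A^2\le\sum_i(x_i^2-x_i'^2)\big(\chi(q_i)-\chi(q_i')\big)\le3\sum_i|h_i|\,|x_i+x_i'|\,|d_i|\le3\sqrt2\,AH.$$
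Hence $A\le6\sqrt2H$. With $g_i'=(2q_i'-1)_+$, write
$$g_ix_i-g_i'x_i'=\frac{g_i+g_i'}2h_i+\frac{x_i+x_i'}2(g_i-g_i').$$
By (2), the first terms form a vector of norm at most $\|h\|_{\mathcal C}$. Since $|g_i-g_i'|\le2|d_i|$, the second terms form one of norm at most $\sqrt2A\le12H$. Now apply (10) and $1+12\sqrt{3\ell}\le22\sqrt\ell$. ∎

**Proof of Theorem 1.** Let $\mathcal D$ be the compact set of vectors with norm at most $r$ and support in $\mathcal F_2$. It contains $\Sigma_r$. Put $Z(\theta)=\theta-\eta\nabla f(\theta)$. The iteration map $\Pi_r\Phi Z$ takes its values in $\mathcal D$.

For $\theta,\theta'\in\mathcal D$ and $\mathcal S\in\mathcal C_k$, the set $\mathcal U=\operatorname{supp}\theta\cup\operatorname{supp}\theta'\cup\mathcal S$ lies in $\mathcal F_5$. The $\mathcal U\times\mathcal U$ block of the average Hessian along the segment from $\theta$ to $\theta'$ therefore has spectrum in $[\beta,\alpha]$. Thus $\|(Z(\theta)-Z(\theta'))_{\mathcal U}\|\le\delta\|\theta-\theta'\|$. Maximizing over $\mathcal S$ gives
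$$\|Z(\theta)-Z(\theta')\|_{\mathcal C}\le\delta\|\theta-\theta'\|. \tag{14}$$
Together with (12), this proves (4).

By (13) and (14), the iteration map is $22\delta\sqrt\ell$-Lipschitz on $\mathcal D$. Under the additional hypothesis this constant is at most $1/2$. The contraction principle gives the unique fixed point and conclusion 1. Since $4\delta<1/5$, passing to the limit in (4) gives conclusion 2. Finally, comparing the two fixed-point equations gives
$$\|\theta_f-\theta_g\|\le\tfrac12\|\theta_f-\theta_g\|+22\eta\sqrt\ell\,\|\nabla f(\theta_g)-\nabla g(\theta_g)\|_{\mathcal C},$$
which is conclusion 3. ∎

**Lemma 3.** *The convex conjugate $Q$ of $N$ satisfies*
$$\tfrac1{12}\|x\|_*^2\le Q(x)\le\tfrac14\|x\|_*^2$$
*and is $1/(118\ell)$-strongly convex with respect to $\|\cdot\|_*$.*

*Proof.* The two bounds follow by conjugating (8). In the notation of Lemma 1,
$$2x_ih_i\big(\chi(q_i')-\chi(q_i)\big)\le6|x_ih_id_i|\le\tfrac12w_ix_i^2d_i^2+18h_i^2/w_i.$$
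Expand $\sum_i(x_i+h_i)^2\chi(q_i')$, apply this inequality and (8)–(10), and maximize over $q'$. The result is
$$N(x+h)\le N(x)+2\sum_ix_i\chi(q_i)h_i+(54\ell+3)\|h\|_{\mathcal C}^2.$$
Since $54\ell+3\le59\ell$, the convex function $N$ is differentiable and $118\ell$-smooth with respect to $\|\cdot\|_{\mathcal C}$. The conjugate of an $L$-smooth convex function is $1/L$-strongly convex with respect to the dual norm [15]. ∎

**Proof of Theorem 2.** Define
$$G(e)=\frac\beta4\|e\|^2+\frac\beta2Q(e),\qquad F(x)=\max_{\theta\in\Sigma_r}\big\{f(\theta)+\langle\nabla f(\theta),x-\theta\rangle+G(x-\theta)\big\}.$$
If $x,\theta\in\Sigma_r$, then (1) and Lemma 3 give $G(x-\theta)\le\frac\beta2\|x-\theta\|^2$. By the SMRH condition, each term in the maximum is then at most $f(x)$, with equality for $\theta=x$. Hence $F=f$ on $\Sigma_r$.

Put
$$D(e)=\frac\beta2\|e\|^2+\frac\beta{236\ell}\|e\|_*^2.$$
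Every term in the maximum inherits the strong convexity of $G$. Therefore, for $t\in[0,1]$,
$$F(tx+(1-t)x')\le tF(x)+(1-t)F(x')-\tfrac12t(1-t)D(x-x').$$
It follows that $x_v$ exists and is unique, and that the value of $F-\langle v,\cdot\rangle$ at any $x$ exceeds its minimum by at least $\frac12D(x-x_v)$. Add this inequality for $v$ and for $v'$. With $e=x_v-x_{v'}$ we obtain
$$\|v-v'\|_{\mathcal C}\|e\|_*\ge\langle v-v',e\rangle\ge D(e)\ge\frac{\beta}{\sqrt{118\ell}}\|e\|\|e\|_*.$$
This proves the second inequality in (5).

Next let $e=x_v-\bar\theta$. Minimality of $x_v$, the identity $F(\bar\theta)=f(\bar\theta)$, and the term $\theta=\bar\theta$ in the maximum give
$$f_v(\bar\theta)\ge F(x_v)-\langle v,x_v\rangle\ge f_v(\bar\theta)+\langle\nabla f_v(\bar\theta),e\rangle+G(e).$$
Consequently,
$$\|\nabla f_v(\bar\theta)\|_{\mathcal C}\|e\|_*\ge G(e)\ge\frac\beta4\|e\|^2+\frac\beta{24}\|e\|_*^2\ge\frac\beta{\sqrt{24}}\|e\|\|e\|_*,$$
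which proves the first inequality. The claims about $\hat\theta_v$ follow from Lemma 2, since $\Pi_r\Phi$ fixes $\Sigma_r$ and is 13-Lipschitz in the Euclidean norm. ∎

**Proof of Theorem 3.** By rescaling, assume $r=1$. We construct unit vectors $\theta_a\in\Sigma$ and nearby inputs $y_a$, indexed by the vertices of a finite graph. Along an edge, $y_a$ will move much less than $\theta_a$ does.

*Step 1: the graph.* Let $R\ge1$ be the largest integer with $3R2^R\le s$. Then $1+s\le6(R+1)2^R\le e^{4R}$, so $\ell\le4R$. Choose an integer $J>R^2$ such that
$$3\cdot2^R(1-R^{-2})^{J-R}\le1/R. \tag{15}$$
Finite 3-regular graphs of arbitrarily large girth exist [16]. Take one with edge set $\mathcal E$ and girth greater than $J+R$, and fix a vertex $v_0$.

Let $\mathcal A$ consist of the sets $a\subseteq\mathcal E$ whose set of odd-degree vertices is $\{v_0\}\triangle\{v\}$ for some vertex $v$. This vertex is unique, and we call it $v(a)$. Declare $a$ adjacent to $a\triangle\{e\}$ for each of the three edges $e$ at $v(a)$. This makes $\mathcal A$ a finite 3-regular graph.

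If $|a\triangle b|\le J$, then $a\triangle b$ is a forest whose odd-degree vertices form $\{v(a)\}\triangle\{v(b)\}$. It is therefore a path from $v(a)$ to $v(b)$, possibly empty. In particular, the ball $\mathcal B(a)=\{b\in\mathcal A:|a\triangle b|\le R\}$ has at most $3\cdot2^R$ elements.

*Step 2: the model.* Let $\mathcal Z\subseteq\mathcal E$ contain each edge independently with probability $R^{-2}$. Independently, let $h:2^{\mathcal E}\to\mathbb Z_s$ be a uniformly random function. Realize $(\mathcal Z,h)$ on the uniform finite probability space $\Omega=[R^2]^{\mathcal E}\times\mathbb Z_s^{2^{\mathcal E}}$. Each $\omega\in\Omega$ defines a coloring
$$c_\omega(a)=h(a\cap\mathcal Z)$$
of $\mathcal A$. Take $\Omega\times\mathbb Z_s$ as the set of coordinates, and take the generators
$$\mathcal S_{b,\lambda}=\{(\omega,c_\omega(b)+\lambda):\omega\in\Omega\},\qquad b\in\mathcal A,\ \lambda\in\mathbb Z_s.$$
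Thus $k=|\Omega|$ and $p=sk$. For fixed $b$, the $s$ generators partition the coordinates, so the covering number is at most $s$. The all-ones vector shows that it equals $s$.

*Step 3: colors of nearby vertices.* Define
$$\mathcal T_a=\{(\omega,c_\omega(a')):\omega\in\Omega,\ a'\in\mathcal B(a),\ c_\omega(a')\ne c_\omega(a)\}.$$
We claim that
$$|\mathcal T_a\cap\mathcal S_{b,\lambda}|\le2k/R\qquad\text{for all }a,b,\lambda. \tag{16}$$
The left side, divided by $k$, is the probability that some $a'\in\mathcal B(a)$ satisfies $c_\omega(b)+\lambda=c_\omega(a')\ne c_\omega(a)$. Call such an $a'$ a witness.

Conditioning on $\mathcal Z$ shows that a witness with $a'\cap\mathcal Z\ne b\cap\mathcal Z$ exists with probability at most $3\cdot2^R/s\le1/R$.

For any other witness, $\mathcal Z$ misses $a'\triangle b$ and meets $a\triangle b$. There are two cases.

- If $|a\triangle b|>J$, then $|a'\triangle b|\ge J-R$ for every $a'\in\mathcal B(a)$. By (15), such a witness exists with probability at most $1/R$.
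- If $|a\triangle b|\le J$, then $P=a\triangle b$ and $P'=a\triangle a'$ are paths starting at $v(a)$. Their union has no cycle, so their common edges form an initial segment of $P$ of length at most $R$. Since $\mathcal Z$ meets $P$ and misses $P\triangle P'=a'\triangle b$, it contains one of the first $R$ edges of $P$. This event does not depend on $a'$ and has probability at most $1/R$.

This proves (16).

*Step 4: the inputs.* Let $\theta_a=k^{-1/2}1_{\mathcal S_{a,0}}$, and define
$$y_a(\omega,\lambda)=k^{-1/2}\max\Big(\{0\}\cup\big\{1-|a\triangle b|/R:\ b\in\mathcal A,\ c_\omega(b)=\lambda\big\}\Big).$$
The difference $y_a-\theta_a$ is supported on $\mathcal T_a$, and its entries lie in $[0,k^{-1/2}]$.

For adjacent $a,a'$, the entries of $y_a-y_{a'}$ have magnitude at most $k^{-1/2}/R$. Suppose that the entry at $(\omega,\lambda)$ is nonzero. Then $\lambda=c_\omega(b)$ for some $b$ that differs from $a$ or from $a'$ in at most $R-1$ edges, so $b\in\mathcal B(a)\cap\mathcal B(a')$. Moreover, $\lambda$ cannot equal both $c_\omega(a)$ and $c_\omega(a')$, since both entries would then be $k^{-1/2}$. Hence $(\omega,\lambda)\in\mathcal T_a\cup\mathcal T_{a'}$. By (16),
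$$\|y_a-\theta_a\|_{\mathcal C}^2\le\frac2R,\qquad \|y_a-y_{a'}\|_{\mathcal C}^2\le\frac4{R^3}. \tag{17}$$

*Step 5: a random walk.* Let $a_0,a_1,\dots$ be the simple random walk on $\mathcal A$ with $a_0$ uniform, and let $T=R^2$. Up to time $T$, the set $a_0\triangle a_t$ is a path ending at $v(a_t)$. At each step it grows by one edge with probability at least $2/3$, and otherwise it shrinks by one. Thus $D=|a_0\triangle a_T|$ satisfies $D\le T$ and $\mathbb ED\ge T/3$.

By the definition of the colorings and concavity in $D$,
$$\|\theta_{a_0}-\theta_{a_T}\|^2=2\Big(1-\frac1s\Big)\Big(1-\Big(1-\frac1T\Big)^D\Big)\ge\frac53\Big(1-\frac1e\Big)\frac DT.$$
Therefore
$$\mathbb E\|\theta_{a_0}-\theta_{a_T}\|^2\ge1/3. \tag{18}$$

Let $L$ be the sensitivity of $\Psi$ on the finite set $\{\theta_a,y_a:a\in\mathcal A\}$. Every $\varphi:\mathcal A\to\mathbb R^p$ satisfies the Markov type inequality [9]
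$$\mathbb E\|\varphi(a_T)-\varphi(a_0)\|^2\le T\,\mathbb E\|\varphi(a_1)-\varphi(a_0)\|^2.$$
It follows by diagonalizing the symmetric transition matrix and using $1-\nu^T\le T(1-\nu)$ for $\nu\in[-1,1]$.

For $\varphi(a)=\Psi(y_a)$, (17) bounds the right side by $4L^2/R$. Since $\Psi(\theta_a)=\theta_a$, (17) also gives $\|\varphi(a)-\theta_a\|\le L\sqrt{2/R}$. Minkowski's inequality and (18) now yield
$$\frac1{\sqrt3}\le\frac{(2+2\sqrt2)L}{\sqrt R}.$$
Hence $L\ge\sqrt R/9\ge\sqrt\ell/18$, and a pair attaining $L$ satisfies (6). ∎

## References

[1] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[2] A. Kyrillidis and V. Cevher, "Combinatorial selection and least absolute shrinkage via the CLASH algorithm," in *Proc. ISIT*, 2012.

[3] S. Bahmani, P. T. Boufounos, and B. Raj, "Learning model-based sparsity via projected gradient descent," arXiv:1209.1557.

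[4] Y. Traonmilin, J.-F. Aujol, and A. Guennec, "Towards optimal algorithms for the recovery of low-dimensional models with linear rates," arXiv:2410.06607.

[5] X.-T. Yuan and P. Li, "Stability and risk bounds of iterative hard thresholding," arXiv:2203.09413.

[6] H. Liu and R. F. Barber, "Between hard and soft thresholding: optimal iterative thresholding algorithms," arXiv:1804.08841.

[7] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," arXiv:2009.09907.

[8] G. Obozinski and F. Bach, "Convex relaxation for combinatorial penalties," arXiv:1205.1240.

[9] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," *Geom. Funct. Anal.*, vol. 2, 1992.

[10] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, vol. 134, 2006.

[11] W. B. Johnson, J. Lindenstrauss, and G. Schechtman, "Extensions of Lipschitz maps into Banach spaces," *Israel J. Math.*, vol. 54, 1986.

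[12] G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geom. Funct. Anal.*, vol. 22, 2012.

[13] M. I. Ostrovskii, "Low-distortion embeddings of graphs with large girth," *J. Funct. Anal.*, vol. 262, 2012.

[14] M. Jaggi, "Revisiting Frank–Wolfe: projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[15] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari, "Regularization techniques for learning with matrices," *J. Mach. Learn. Res.*, vol. 13, 2012.

[16] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.
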